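# A Sharp Criterion for Discrete Approximation of Convex Neutral Inclusions Whose Delay Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of convex-valued neutral inclusions whose delay is Lipschitz with constant less than one and may vanish at some instants. Mordukhovich and Wang treated discrete approximations for a constant positive delay and indicated extensions to variable and zero delays. We show how far such extensions can go. For delays with finitely many zeros and a derivative of bounded variation, we find a necessary and sufficient condition for compactness of trajectories. It couples the rate at which the delay vanishes with the Jordan structure of the neutral matrix $A$. Under this condition, feasible problems with continuous data and bounded velocities and initial states have solutions, and a modified Euler scheme converges. If it fails, a convex tracking problem has no solution. After four ordinary state variables are added, the optimal value can then be a non-Borel function of one initial coordinate, which excludes convergence of any discretization in a broad sense defined below. The positive results hold for all delays with Lipschitz constant less than one exactly when the sums $I+A+\dots+A^m$ are bounded. We also realize the obstruction by a polynomial system with a free right endpoint, both for a quadratically vanishing delay and for zero delay.

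**Key words.** neutral inclusions, variable delays, implicit inclusions, discrete approximations, existence of optimal solutions, analytic sets

**AMS subject classification.** 49M25, 49J21, 34K40, 39B12, 03E15

## 1 Introduction

This paper is devoted to neutral control systems in which the delay is allowed to reach zero. We consider the following problem $(P)$:

$$\text{minimize}\quad J[x]:=\varphi(x(a),x(b))+\int_a^b f\big(x(t),x(t-\Delta(t)),t\big)\,dt \tag{1.1}$$

subject to

$$\frac{d}{dt}\big[x(t)-Ax(t-\Delta(t))\big]\in F\big(x(t),x(t-\Delta(t)),t\big)\quad\text{a.e. } t\in[a,b], \tag{1.2}$$

$$x(t)=c(t)\ \text{ on } [a-\Delta(a),a),\qquad (x(a),x(b))\in\Omega. \tag{1.3}$$

Here $A$ is a real $n\times n$ matrix. As in [11], an *arc* is continuous on $[a,b]$, may jump at $a$, and makes the bracket in (1.2) absolutely continuous. Let $\Theta(x)$ be the last coordinate of $x(a)$. We write $(P_\theta)$ for $(P)$ with the extra constraint $\Theta(x)=\theta$, and $V(\theta)$ for its optimal value.

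For constant $\Delta>0$, Mordukhovich and Wang [11] base their optimality conditions on two results, following the method of [10]. Their Theorem 2.1 approximates trajectories strongly by discrete ones, and their Theorem 3.1 gives convergence of discrete optimal solutions under relaxation stability. They indicate that variable delays $\Delta(t)\ge0$ with $|\dot\Delta|<\alpha<1$ can also be handled. Their Remark 6.3 proposes to reach implicit inclusions, where $\Delta\equiv0$, by a further limit. However, their estimates contain the sum $1+|A|+\dots+|A|^m$, where $m$ counts the delay steps in $[a,b]$. This count is infinite once the delay has a zero.

Our goal is to find the pairs $(A,\Delta)$ for which the method survives, if *any* discretization may replace the Euler scheme. We take $F$ convex-valued, so relaxation stability is automatic.

Let $k(\mu)$ be the size of the largest Jordan block of $A$ at $\mu$, with $k(\mu)=0$ off the spectrum. Define

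$$\kappa:=\max\Big\{k(1),\ \max_{|\mu|=1,\ \mu\ne1}\big(k(\mu)-1\big)\Big\}\ge0.$$

Let $Z$ be the zero set of $\Delta$. If $Z$ is finite, choose a point $t_*$ in each component of $[a,b]\setminus Z$ and put $\nu(t):=\big|\int_{t_*}^t ds/\Delta(s)\big|$ on that component. Our criterion, which does not depend on these choices, has two parts:

**(C1)** $\displaystyle\int_a^b\nu(t)^\kappa\,dt<\infty$.

**(C2)** If $Z\neq\emptyset$ and $b\notin Z$, then the spectral radius of $A$ is at most one.

When $Z$ is finite and $\dot\Delta$ has bounded variation, Theorem 6.1 shows that (C1) and (C2) together characterize compactness of trajectories. For the class of convex problems specified in Section 2, with ordinary state variables allowed to be added, they also characterize existence of optimal solutions and existence of convergent discretizations. For $\Delta(t)=C(b-t)^\beta$ with $\beta\ge1$ and small $C>0$, the criterion reads

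$$\kappa\,(\beta-1)<1.$$

Thus, for a quadratically vanishing delay of this form, the scalars $A=-1$ and $A=2$ satisfy it, while $A=1$ does not.

Neutral equations with a vanishing delay have been studied mainly as initial value problems; see [1, 6]. The series solutions, Abel functions, and solutions depending on an arbitrary function that we use are classical in the theory of iterative functional equations [8]. We also use Denjoy's distortion estimate [13], and we treat the bracket in (1.2) as a separate variable, as in [12]. We do not know of an earlier necessary and sufficient criterion for (1.2).

It is classical in dynamic programming that minimization can destroy Borel measurability [2]. Measuring a numerical problem by the number of limits it requires is the viewpoint of [5]. Noncomputable solutions of linear differential-algebraic equations appear in [3], and the descriptive complexity of solutions to discontinuous differential equations is studied in [4]. The closest precedent we know for our non-Borel examples is the continuum with a non-Borel arc component of Kunen and Starbird [9], since for $A=I$ and $\Delta\equiv0$ inclusion (1.2) can describe the paths in any closed set. In our examples the delay may be positive at all but one instant, and the dynamics may be polynomial.

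Sections 2 and 3 prove compactness and convergence. Section 4 shows what happens when the criterion fails, and Section 5 gives the polynomial example. Section 6 contains the main theorem and its consequences. Throughout, $\mathbb B$ is the closed unit ball, $\|\cdot\|$ is the maximum norm on $[a,b]$, and $\asymp$ means equality up to positive constant factors.

## 2 Compactness of neutral trajectories

We work under the following assumptions.

**(H1)** $\Delta\colon[a,b]\to[0,\infty)$ is Lipschitz with a constant $\alpha<1$.

**(H2)** $F$ is Hausdorff continuous, and its values are nonempty compact convex subsets of a fixed ball $m_F\mathbb B$.

**(H3)** $\varphi$ and $f$ are continuous, $c$ is continuous on $[a-\Delta(a),a]$, and $\Omega$ is closed with bounded projection on its first factor.

Call $(A,\Delta)$ *regular* if (C2) holds and either $\kappa=0$, or $Z$ is finite and (C1) holds. For finite $Z$, regularity means exactly (C1) and (C2).

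Put $g(t):=t-\Delta(t)$, $a_0:=g(a)$, and $Dx:=x-Ax\circ g$. The map $g$ is increasing, satisfies $1-\alpha\le\dot g\le1+\alpha$, and has $Z$ as its set of fixed points.

Suppose $Z\ne\emptyset$. Take the closure of each component of $[a,b]\setminus Z$, and cut it at its midpoint if both endpoints lie in $Z$. We call the resulting intervals *basic*. A basic interval $E$ has exactly one endpoint $e\in Z$; denote the other by $s_0$. Let $\gamma:=g$ if $e$ is the left endpoint and $\gamma:=g^{-1}$ otherwise. Then $\gamma(E)\subset E$, and the iterates $s_j:=\gamma^j(s_0)$ tend monotonically to $e$. The *cell* $E_j$ between $s_j$ and $s_{j+1}$ has length $d_j$, where

$$(1-\alpha)d_j\le d_{j+1}\le(1-\alpha)^{-1}d_j. \tag{2.1}$$

Each cell has the form $[g(t),t]$, and on it $|\Delta(s)-\Delta(t)|\le\alpha\Delta(t)$. The integral of $1/\Delta$ over a cell therefore lies between $(1+\alpha)^{-1}$ and $(1-\alpha)^{-1}$. For finite $Z$ this gives $1+\nu\asymp1+j$ on $E_j$, so (C1) is equivalent to

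$$\sum_{j\ge0}(1+j)^\kappa d_j<\infty\quad\text{for every basic interval.} \tag{2.2}$$

If $\kappa=0$, then (2.2) holds for any $Z$.

**Theorem 2.1** *Assume (H1), and let $(A,\Delta)$ be regular. Fix a continuous tail $c$ and numbers $R,M\ge0$. Then the set $\mathcal X$ of arcs with tail $c$, with $|x(a)|\le R$, and with $M$-Lipschitz $Dx$ is bounded and equicontinuous on $[a,b]$.*

**Proof.** Call a bounded equicontinuous family *precompact*. If each term of a series ranges over a precompact family and the series converges uniformly in $t$ and $x\in\mathcal X$, then its sums form a precompact family.

The functions $z:=Dx$ are precompact. Put $\hat g:=\max\{g,a\}$ and $\hat z:=x-Ax\circ\hat g$. The function $\hat z$ is continuous. It equals $z$ where $g\ge a$ and $z+Ac\circ g-Ax(a)$ elsewhere, so these functions are precompact too. For every $m$,

$$x=\sum_{j<m}A^j\,\hat z\circ\hat g^j+A^m x\circ\hat g^m\quad\text{on }[a,b]. \tag{2.3}$$

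If $Z=\emptyset$, then $\hat g^m\equiv a$ for some $m$, and the claim follows. Let $Z\ne\emptyset$. After complexifying and applying spectral projections, we may suppose that $A$ has a single eigenvalue $\mu$. Write $k:=k(\mu)$.

If $|\mu|<1$, let $m\to\infty$ in (2.3). If $|\mu|>1$, then $b\in Z$ by (C2). Hence $g^{-1}$ maps $[a,b]$ into itself, and $x=-\sum_{j\ge1}A^{-j}z\circ g^{-j}$. Both series converge geometrically, which settles these cases.

Let $|\mu|=1$, and fix a basic interval $E$. On $E$ we have

$$x=Bx\circ\gamma+\zeta,$$

where $(B,\zeta)=(A,z)$ if $\gamma=g$, and $(B,\zeta)=(A^{-1},-A^{-1}z\circ g^{-1})$ otherwise. The functions $\zeta$ are uniformly bounded and uniformly Lipschitz, and $|B^j|\le C(1+j)^{k-1}$. Define

$$\begin{aligned}
y&:=x-x(e), & \eta&:=\zeta-\zeta(e) &&\text{if }\mu=1,\\
y&:=x-(I-B)^{-1}\zeta, & \eta&:=B(I-B)^{-1}(\zeta\circ\gamma-\zeta) &&\text{if }\mu\ne1.
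\end{aligned}$$

In both cases $y=By\circ\gamma+\eta$ and $y(e)=\eta(e)=0$. We claim that

$$y=\sum_{j\ge0}B^j\,\eta\circ\gamma^j, \tag{2.4}$$

with convergence uniform in $t\in E$ and $x\in\mathcal X$.

If $\mu=1$, the $j$th term is bounded by $C(1+j)^{k-1}\sum_{l\ge j}d_l$. These bounds are summable by (2.2), because $k\le\kappa$. If $\mu\neq1$ and $t\in E_m$, then $|\gamma^{j+1}(t)-\gamma^j(t)|\le d_{m+j}+d_{m+j+1}$. The terms with $j\ge p$ then sum to at most $C\sum_{l\ge p}(1+l)^{k-1}d_l$, which tends to zero as $p\to\infty$ because $k-1\le\kappa$.

The difference $u$ of the two sides of (2.4) is thus continuous, vanishes at $e$, and satisfies $u=Bu\circ\gamma$. Hence $B^{-j}u(t)=u(\gamma^j(t))\to0$. The vectors $v$ with $B^{-j}v\to0$ form an invariant subspace containing no eigenvector, so $u=0$. This proves (2.4).

It follows that the functions $x-x(e)$ are precompact on each basic interval. If $Z$ is finite, finitely many basic intervals cover $[a,b]$, and the bound on $x(a)$ finishes the proof.

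If $Z$ is infinite, then $\kappa=0$, so $A=\mu I$ with $\mu\ne1$. Now (2.4) gives $|y(t)|\le C|t-e|$ with $C$ independent of $E$. Moreover, $(I-B)^{-1}\zeta$ equals $z/(1-\mu)$ or $z\circ g^{-1}/(1-\mu)$. Therefore

$$\big|x(t)-z(t)/(1-\mu)\big|\le C\operatorname{dist}(t,Z)\quad\text{on }[a,b].$$

This yields boundedness, and equicontinuity at the points of $Z$. Every other point has a neighborhood covered by at most two basic intervals. $\triangle$

## 3 Convergence of discrete approximations

Assume (H1)–(H3), and let $(A,\Delta)$ be regular. By Theorem 2.1, the tail $c$ and the restrictions of all feasible arcs to $[a,b]$ have a common nondecreasing modulus of continuity $\omega$.

Put $h:=(b-a)/N$ and $t_j:=a+jh$. Given vectors $x_j,z_j$, $0\le j\le N$, let $x^N,z^N$ be their piecewise linear interpolants. Extend $x^N$ by the tail $c$, and set $y_j:=x^N(g(t_j))$. Let $\mathcal S_N$ be the compact set of pairs $(x^N,z^N)$ satisfying

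$$\begin{cases}
z_{j+1}\in z_j+hF(x_j,y_j,t_j), & 0\le j<N,\\
|x_j-Ay_j-z_j|\le\eta_N, & 0\le j\le N,\\
|x_i-x_j|\le\omega(|t_i-t_j|), & 0\le i,j\le N,\\
(x_0,x_N)\in\Omega.
\end{cases} \tag{3.1}$$

To specify $\eta_N$, note that all feasible arcs and all $x^N$ take values in one fixed ball. Let $\epsilon_N$ be the largest Hausdorff distance between two values of $F$ whose state arguments lie in this ball and differ by at most $2\omega(2h)$ each, and whose times differ by at most $h$. Set

$$\eta_N:=(b-a)\epsilon_N+2m_Fh+|A|\,\omega(h)\to0.$$

The discrete cost is $J_N:=\varphi(x_0,x_N)+h\sum_{j<N}f(x_j,y_j,t_j)$. Let $V_N(\theta)$ be its infimum over $\mathcal S_N$ subject to $\Theta(x^N)=\theta$. For a reference arc $\bar x$, we use the penalty from [11]:

$$\Lambda_{\bar x}(x,z):=|x(a)-\bar x(a)|^2+\int_a^b\Big|\dot z-\frac{d}{dt}D\bar x\Big|^2dt.$$

**Theorem 3.1** *Assume (H1)–(H3), and let $(A,\Delta)$ be regular.*

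(i) *The feasible arcs form a compact subset of $C[a,b]$. Problems $(P)$ and $(P_\theta)$ have solutions whenever they are feasible, and $V$ is lower semicontinuous.*

(ii) *For each feasible $x$ there are $(x^N,z^N)\in\mathcal S_N$ with $x^N(a)=x(a)$ that converge to $(x,Dx)$ in $C\times W^{1,2}$, and their costs converge to $J[x]$.*

(iii) *$V_N(\theta)\to V(\theta)$ for every $\theta$.*

(iv) *If $\bar x$ solves $(P_\theta)$, then any minimizers of $J_N+\Lambda_{\bar x}$ over $\mathcal S_N$ subject to $\Theta(x^N)=\theta$ converge to $(\bar x,D\bar x)$ in $C\times W^{1,2}$.*

**Proof.** We start with a closure property. Take $(x^N,z^N)\in\mathcal S_N$ along any sequence $N\to\infty$. We have $|x^N(t)-x^N(s)|\le\omega(|t-s|+2h)$ and $|\dot z^N|\le m_F$. Along a subsequence, therefore, $x^N\to x$ and $z^N\to z$ uniformly, and $\dot z^N\to\dot z$ weakly in $L^2$. Extend $x$ by $c$.

The step functions with values $(x_j,y_j)$ converge to $(x(t),x(g(t)))$ whenever $g(t)\ne a$. Hence $z=Dx$ at all such $t<b$. The equality extends to $[a,b)$ by right continuity, and it holds at $b$ by (3.1) with $j=N$. Mazur's theorem and (H2) give (1.2). Thus $x$ is feasible, and $J_N\to J[x]$ by dominated convergence.

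By Theorem 2.1, the same compactness and convexity argument applies to a sequence of feasible arcs. This proves (i).

For (ii), put $z:=Dx$, $x_j:=x(t_j)$, and $z_0:=z(a)$. Let $\bar v_j$ be the mean of $\dot z$ on $[t_j,t_{j+1}]$, let $v_j$ be its projection onto $F(x_j,y_j,t_j)$, and put $z_{j+1}:=z_j+hv_j$. By convexity, $|v_j-\bar v_j|\le\epsilon_N$ unless $g(t_j)<a\le g(t_{j+1})$. There is at most one such index, and for it $|v_j-\bar v_j|\le2m_F$. Hence

$$|z_j-z(t_j)|\le(b-a)\epsilon_N+2m_Fh.$$

Since $|y_j-x(g(t_j))|\le\omega(h)$, all of (3.1) holds. The means $\bar v_j$ converge to $\dot z$ in $L^2$, which gives (ii).

Assertion (ii) yields $\limsup V_N(\theta)\le V(\theta)$, and the closure property yields $\liminf V_N(\theta)\ge V(\theta)$. This proves (iii).

In (iv), assertions (ii) and (iii) force $\Lambda_{\bar x}\to0$ along the minimizers. Any uniform cluster point $x$ therefore satisfies $x(a)=\bar x(a)$ and $Dx=D\bar x$. All multiples of $x-\bar x$ lie in the set of Theorem 2.1 with $c=0$ and $R=M=0$. That set is bounded, so $x=\bar x$. $\triangle$

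For the lower bound we keep only the weakest features of this construction.

**Definition 3.2** A *convergent discretization* of the family $(P_\theta)$ consists of $\sigma$-compact sets $\mathcal S_N\subset C[a,b]\times W^{1,2}[a,b]$ and continuous functions $J_N\colon\mathcal S_N\to\mathbb R$ with two properties.

**(D1)** Assertion (ii) of Theorem 3.1 holds.

**(D2)** Whenever $\bar x$ solves some $(P_\theta)$, there is $\varepsilon>0$ such that $\liminf_N m_N(\bar x,\varepsilon)\ge J[\bar x]$, where

$$m_N(\bar x,\varepsilon):=\inf\big\{(J_N+\Lambda_{\bar x})(x,z)\ \big|\ (x,z)\in\mathcal S_N,\ \Theta(x)=\Theta(\bar x),\ \|x-\bar x\|\le\varepsilon\big\}.$$

Closed subsets of finite-dimensional spaces are $\sigma$-compact. The definition thus admits arbitrary grids, difference formulas, and tolerances, computable or not. Scheme (3.1) satisfies it.

The sets $\mathcal S_N$ may not depend on $\bar x$, whereas [11] relaxes the endpoint constraints by an amount that does. This distinction disappears when the right endpoint is free. In that case the conclusions of Theorems 2.1 and 3.1 in [11] imply (D1) and (D2) for the discrete trajectories that obey the initial constraints.

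## 4 Failure of existence and of discrete approximations

In this section we add one assumption.

**(H4)** $Z$ is finite, and $\dot\Delta$ agrees a.e. with a function of bounded variation.

We first construct scalar bumps with a very small derivative of high order.

**Lemma 4.1** *Let $\kappa\ge1$ and $d_j>0$ satisfy $\sum(1+j)^\kappa d_j=\infty$, and put $d(s):=d_{\lfloor s\rfloor}$. For each $L\ge0$ there is $\phi\in W^{\kappa+1,\infty}(\mathbb R)$ with compact support in $[L,\infty)$ such that $\max|\phi|\ge1$ and $|\phi^{(\kappa+1)}|\le d$ a.e. on $[0,\infty)$.*

**Proof.** Given $P>L+1$, choose $Q>P$ with $\int_P^Q(r-L)^\kappa d(r)\,dr=\kappa!$, and put

$$\chi(s):=\frac1{\kappa!}\int_P^Q(r-s)_+^\kappa\,d(r)\,dr.$$

Then $\chi(L)=1$, $\chi=0$ on $[Q,\infty)$, and $|\chi^{(\kappa+1)}|=d\,\mathbf 1_{[P,Q]}$. On $(-\infty,P]$, the function $\chi$ is a polynomial of degree at most $\kappa$, with $|\chi^{(j)}(L)|\le\kappa!(P-L)^{-j}$ for $1\le j\le\kappa$. Thus $\chi\to1$ in $C^{\kappa+1}[L,L+1]$ as $P\to\infty$.

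Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,L]$ and to $1$ on $[L+1,\infty)$. For large $P$, the function $\psi_L:=1+\vartheta(\chi-1)$ satisfies $|\psi_L^{(\kappa+1)}|\le d$. It equals $1$ to the left of $L$ and $0$ to the right of $Q$. Repeat the construction with $Q+1$ in place of $L$, and take $\phi:=\psi_{Q+1}-\psi_L$. $\triangle$

The next lemma turns these bumps into trajectories.

**Lemma 4.2** *Assume (H1) and (H4), and let (C1) or (C2) fail. Then there are $M>0$ and continuous functions $X_i\colon[a_0,b]\to\mathbb R^n$, $i\ge1$, vanishing on $[a_0,a]$, such that the sets $O_i:=\{X_i\ne0\}$ are pairwise disjoint, each $DX_i$ is Lipschitz, and*

$$\|X_i\|=1,\qquad\sum_i\Big|\frac d{dt}DX_i\Big|\le M\quad\text{a.e.}$$

**Proof.** On a basic interval $E$, define an Abel function $\sigma\colon E\setminus\{e\}\to[0,\infty)$ as follows. It is affine on $E_0$, with $\sigma(s_0)=0$ and $\sigma(s_1)=1$, and it satisfies $\sigma\circ\gamma=\sigma+1$.

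For a.e. $t\in E_j$, the chain rule expresses $\log(d_0|\dot\sigma(t)|)$, up to sign, as a sum of values of $\log\dot g$ taken in $j$ distinct cells. Its essential oscillation on $E_j$ is therefore at most the total variation of $\log\dot g$, which is finite by (H4). The mean of $|\dot\sigma|$ on $E_j$ is $1/d_j$. Hence

$$|\dot\sigma|\le C/d_j\quad\text{a.e. on }E_j. \tag{4.1}$$

*Suppose (C1) fails.* Then $\kappa\ge1$, and the series (2.2) diverges on some $E$. Choose an eigenvalue $\mu=\exp(\mathrm i\vartheta)$ at which $\kappa$ is attained, with $\vartheta=0$ if $\mu=1$. Take a Jordan chain

$$Av_1=\mu v_1,\qquad Av_{j+1}=\mu v_{j+1}+v_j\quad(1\le j<k),$$

where $k=\kappa$ if $\mu=1$ and $k=\kappa+1$ otherwise.

Put $\iota:=1$ if $\gamma=g$ and $\iota:=-1$ otherwise, and let $T$ be the shift $(Tu)(s):=u(s+\iota)$. With $\phi$ from Lemma 4.1 for some $L\ge k+2$, define

$$u(s):=\exp(-\mathrm i\iota\vartheta s)\,\phi(s),\qquad\Phi:=\sum_{j=1}^k\big[T^{k-j}(1-\mu T)^{j-1}u\big]\,v_j.$$

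In $\Psi:=\Phi-AT\Phi$ the coefficients of $v_1,\dots,v_{k-1}$ cancel, leaving

$$\Psi(s)=\big[(1-\mu T)^ku\big](s)\,v_k=\exp(-\mathrm i\iota\vartheta s)\big[(1-T)^k\phi\big](s)\,v_k.$$

Consequently,

$$|\Psi'|\le|v_k|\Big(|\vartheta|\,\big|(1-T)^k\phi\big|+\big|(1-T)^k\phi'\big|\Big).$$

A unit-step difference of order $m$ is bounded by the essential supremum of the $m$th derivative on the interval it spans. The first term above occurs only when $k=\kappa+1$, and in the second $k\ge\kappa$. Both are thus bounded by a constant times the essential supremum of $|\phi^{(\kappa+1)}|$ on $[s-k,s+k]$. By (2.1), we obtain $|\Psi'(s)|\le Cd(s)$.

Let $X:=\Phi\circ\sigma$ on $E\setminus\{e\}$, extended by zero. Since $\Phi$ has compact support in $[2,\infty)$, the function $X$ is continuous, and $DX$ is $\Psi\circ\sigma$ extended by zero. By (4.1), the Lipschitz constant of $DX$ is bounded independently of $\phi$. The coefficient of $v_1$ in $\Phi$ is $T^{k-1}u$, so $\|X\|$ is bounded below by a positive constant independent of $\phi$.

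Take the real or imaginary part of $X$, whichever has the larger norm, and normalize it. Doing this for a sequence of bumps with sufficiently separated supports gives the $X_i$.

*Suppose (C2) fails.* Let $e:=\max Z<b$ and $E=[e,b]$, and take an eigenvector $v$ with eigenvalue $|\mu|>1$. Choose nonzero continuous functions $\phi_i$ with disjoint supports in $(0,1)$. Put

$$X_i(t):=\mu^{-j}\phi_i(\sigma(t)-j)\,v\quad\text{on }E_j,\qquad X_i:=0\quad\text{on }[a_0,e].$$

These functions are continuous and satisfy $DX_i=0$. Take nonzero real or imaginary parts and normalize. $\triangle$

We need two consequences for numbers $b_i\in[0,1]$.

**(A)** If $b_i\to0$, then $x=\sum b_iX_i$ is an arc with $M$-Lipschitz $Dx$. Indeed, the series converges uniformly because the sets $O_i$ are disjoint.

**(B)** If $x$ is continuous on $[a,b]$ and $x=b_iX_i$ on $O_i$ for every $i$, then $b_i\to0$. To see this, choose $r_i$ with $|X_i(r_i)|=1$, and let $r_i'$ be the last zero of $X_i$ before $r_i$. The intervals $(r_i',r_i]$ are disjoint, so their lengths tend to zero. Since $|x(r_i)-x(r_i')|=b_i$, uniform continuity gives the claim.

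Say that a problem *encodes* a set $W\subset[0,1]$ if the following hold:

- $V=-\mathbf 1_W$ on $[0,1]$.
- There are arcs $\bar x_\theta$, affine in $\theta\in[0,1]$, that are feasible for $(P_\theta)$ and have cost zero.
- For each $\theta\in W$ there is $\hat x$ such that $(1-\delta)\bar x_\theta+\delta\hat x$ is feasible for $(P_\theta)$ and has cost $-\delta$ for all $\delta\in[0,1]$.

Recall that the analytic subsets of $[0,1]$ are the projections of $G_\delta$ subsets of $[0,1]^2$, and that some of them are not Borel [7, Section 14].

**Theorem 4.3** *Assume (H1) and (H4), and let (C1) or (C2) fail. Then there are problems satisfying (H2) and (H3) with the following properties.*

(i) *A feasible problem with matrix $A$, a constant ball $F$, a free right endpoint, and an integrand convex and quadratic in $x$ has no optimal solution.*

(ii) *Each analytic set $W\subset[0,1]$ is encoded by a problem with matrix $A\oplus0_{4\times4}$, a linear terminal cost, and polyhedral $\Omega$, in which $F$ is a $C^\infty$ translate of a fixed convex set.*

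**Proof.** (i) Take $F=M\mathbb B$, $c=0$, $\Omega=\{0\}\times\mathbb R^n$, $\varphi=0$, and

$$f(x,t):=\sum_i2^{-i}|X_i(t)|\,|x-X_i(t)|^2.$$

The feasible arc $X_1+\dots+X_m$ has cost at most $2^{-m}(b-a)$, so the infimum is zero. An arc of zero cost would equal $X_i$ on each $O_i$, contrary to (B).

(ii) Write $W$ as the first projection of $G=\bigcap_mU_m\subset[0,1]^2$, where the $U_m\subset\mathbb R^2$ are bounded and open. The continuous functions

$$a_i(\theta,\ell):=\sum_{m\ge1}2^{-m}\exp\big(-i\operatorname{dist}((\theta,\ell),\mathbb R^2\setminus U_m)\big),\qquad i=1,2,\dots,$$

take values in $[0,1]$ and tend to zero exactly on $G$. On the polytope

$$\Pi:=\{(\lambda,\delta,\theta)\mid0\le\lambda\le\delta\le1,\ 0\le\theta\le1\}$$

put $b_i:=\delta\,a_i(\theta,\lambda/\delta)$, with $b_i:=0$ when $\delta=0$. Each $b_i$ is continuous. Hence the set

$$\Gamma:=\big\{(t,x,\lambda,\delta,\theta)\in[a,b]\times\mathbb R^n\times\Pi\ \big|\ |X_i(t)|\,(x-b_iX_i(t))=0\text{ for all }i\big\}$$

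is closed. Like every closed set, it is the zero set of a $C^\infty$ function $\psi$ with values in $[0,1]$.

Use the state $(x,w,\lambda,\delta,\theta)$ with zero tail. Minimize $-\delta(b)$ subject to

$$\frac d{dt}Dx\in M\mathbb B,\qquad\dot w=\psi(t,x,\lambda,\delta,\theta),\qquad\dot\lambda=\dot\delta=\dot\theta=0,$$

$$x(a)=0,\qquad w(a)=w(b)=0,\qquad(\lambda,\delta,\theta)(a)\in\Pi.$$

Along a feasible arc $\psi\equiv0$, so $x=b_iX_i$ on $O_i$. By (B), either $\delta=0$ or $(\theta,\lambda/\delta)\in G$.

Conversely, the arc $\bar x_\theta:=(0,0,0,0,\theta)$ is always feasible. If $(\theta,\ell)\in G$, then by (A) so is

$$\Big(\delta\sum_ia_i(\theta,\ell)X_i,\ 0,\ \delta\ell,\ \delta,\ \theta\Big)\quad\text{for every }\delta\in[0,1].$$

Thus the problem encodes $W$. $\triangle$

**Proposition 4.4** *Let a problem encode a non-Borel set $W$. Then $V$ cannot be obtained from Borel functions by countably many pointwise passages to sequential limits, and the family $(P_\theta)$ has no convergent discretization.*

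**Proof.** Pointwise sequential limits preserve Borel measurability, which gives the first claim.

Suppose a convergent discretization exists. For each real $r$, the set $\{\theta\in[0,1]\mid m_N(\bar x_\theta,\varepsilon)<r\}$ is the projection of an $F_\sigma$ subset of the $\sigma$-compact space $[0,1]\times\mathcal S_N$. It is therefore $\sigma$-compact. Hence the set

$$H:=\big\{\theta\in[0,1]\ \big|\ \liminf_Nm_N(\bar x_\theta,\varepsilon)\ge0\text{ for some rational }\varepsilon>0\big\}$$

is Borel.

If $\theta\notin W$, then $\bar x_\theta$ is optimal. Since decreasing $\varepsilon$ cannot decrease $m_N$, property (D2) gives $\theta\in H$.

If $\theta\in W$, fix any $\varepsilon>0$ and apply (D1) to $(1-\delta)\bar x_\theta+\delta\hat x$. For small $\delta>0$ this gives

$$\limsup_Nm_N(\bar x_\theta,\varepsilon)\le-\delta+C\delta^2<0.$$

Thus $H=[0,1]\setminus W$, a contradiction. $\triangle$

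## 5 A polynomial example with a free right endpoint

Theorem 4.3(ii) uses a terminal constraint and a smooth function with a complicated zero set. We now remove both features for a particular matrix.

**Theorem 5.1** *Let $[a,b]=[0,1]$, $n=20$, and $A=\operatorname{diag}(1,1,0,\dots,0)$. There is a problem with a linear terminal cost, initial states in a polytope, no constraint at $t=1$, and $F$ equal to an autonomous polynomial vector field plus a fixed box, that encodes a non-Borel analytic set for every nonnegative Lipschitz delay satisfying*

$$\Delta(1)=0,\qquad|\dot\Delta(t)|\le(1-t)/2\quad\text{a.e.} \tag{5.1}$$

Condition (5.1) covers $\Delta=(1-t)^2/4$. It also covers $\Delta\equiv0$, in which case (1.2) is an implicit inclusion of the kind in [11, Remark 6.3].

Put $\tau:=1-t$ and $p:=\pi/\ln10$. For $\theta\in[0,1]$ and $\ell\in[-1,0]$, consider on $[0,1)$ the system

$$\begin{gathered}
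\tau^2\dot Y_1=-2\pi\theta Y_2,\qquad\tau^2\dot Y_2=2\pi\theta Y_1,\qquad\tau\dot Y_3=-pY_4,\qquad\tau\dot Y_4=pY_3,\\
\big[\tau^2(Y_1-\ell)^2+Y_4^2+\tau^4\big]\dot Y_5=-\tau Y_5,\qquad\tau\dot Y_6=Y_4Y_5-Y_6,\qquad\tau\dot Y_7=Y_6-Y_7,
\end{gathered} \tag{5.2}$$

with $Y(0)=Y^0:=(1,0,1,0,1,0,0)$. It has a unique solution, and $|Y_i|\le1$ for all $i$.

**Lemma 5.2** *Let $W$ be the set of $\theta\in[0,1]$ such that $Y_7$ has a limit at $t=1$ for some $\ell\in[-1,0]$. Then $W$ is analytic and not Borel.*

**Proof.** The function $Y_5$ decreases to a limit $L\ge0$. In the variable $r=\ln(1/\tau)$ we have $Y_4=\sin pr$, and $Y_7$ is the convolution of $Y_4Y_5$ with $r\exp(-r)$. Hence $Y_7$ differs by $o(1)$ from a sinusoid of amplitude $L/(1+p^2)$. It has a limit exactly when $L=0$.

Substituting $\tau=10^{-s}$, we see that $L=0$ means

$$\int_0^\infty\frac{ds}{(q(s)-\ell)^2+10^{2s}\sin^2\pi s+10^{-2s}}=\infty,\qquad q(s):=\cos\big(2\pi\theta(10^s-1)\big).$$

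For $s=j+u$ with $j\ge1$ and $|u|\le1/2$, we have $|q(s)-q(j)|\le C10^j|u|$. The denominator is therefore $\asymp\rho_j^2+10^{2j}u^2$, where $\rho_j:=|q(j)-\ell|+10^{-j}\le3$. The integral over this interval is $\asymp10^{-j}/\rho_j$. Thus $Y_7$ has a limit if and only if

$$\sum_{j\ge1}\frac1{1+10^j|q(j)-\ell|}=\infty. \tag{5.3}$$

This is a $G_\delta$ condition on $(\theta,\ell)$, so $W$ is analytic.

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. In the product topology, the trees with an infinite branch form a non-Borel set [7, Theorem 27.1]. We exhibit this set as a continuous preimage of $W$.

List all finite sequences so that each comes after its initial segments. Along the list choose even numbers $m(u)$, each at least twice the preceding one, with $m(\emptyset)=2$ and

$$m(uk)\ge2(m(u)+k+2).$$

Here $uk$ is $u$ followed by $k$. Define decimal words $w(u)$ of length $m(u)$ by taking $w(\emptyset)=30$ and letting $w(uk)$ be $w(u)0^k1$ padded with zeros.

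For a tree $\mathcal T$, let $\theta=\theta_{\mathcal T}$ have the word $w(u)$ in decimal positions $m(u)+1,\dots,2m(u)$ for every $u\in\mathcal T$, and zeros elsewhere. These blocks are disjoint, $\theta<0.01$, and $\theta$ depends continuously on $\mathcal T$.

Let $\xi_j$ be the fractional part of $10^j\theta$. Then $q(j)=\chi(\xi_j)$, where $\chi(\xi):=\cos(2\pi(\xi-\theta))$. If $j=m(u)$ with $u\in\mathcal T$, the expansion of $\xi_j$ begins with $w(u)$, so $\xi_j\in[0.3,0.4]$. On that interval $\chi\le0$ and $1\le|\chi'|\le7$. For every other $j$ we have $\xi_j<0.2$ and $q(j)>0.3$.

If $\mathcal T$ has an infinite branch, the words along it are initial segments of the expansion of one number $\xi$. With $\ell:=\chi(\xi)$, infinitely many terms of (5.3) are at least $1/8$. Hence $\theta\in W$.

Conversely, let (5.3) hold with $\ell\le0$. Then $|q(j)-\ell|<10^{-j/2}$ for infinitely many $j>2$. Each such $j$ equals $m(uk)$ for some $uk\in\mathcal T$. Along these indices, $\xi_j$ converges to a number $\xi\in[0.3,0.4]$, and $|\xi_j-\xi|<10^{-j/2}$.

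The numbers $\xi_j$, and hence $\xi$, have only the digits $0,1,3$. Two such numbers that first differ in position $i$ are at least $\frac23\,10^{-i}$ apart. Thus $\xi$ and $\xi_j$ share their first $j/2-1$ digits, so the expansion of $\xi$ begins with $w(u)0^k1$. For two incomparable sequences, these prefixes are incompatible. Hence $\mathcal T$ contains infinitely many pairwise comparable sequences, and so has an infinite branch. $\triangle$

**Proof of Theorem 5.1.** Write (5.2) as $Q\dot Y=R$, where

$$Q:=\tau^2\big[\tau^2(Y_1-\ell)^2+Y_4^2+\tau^4\big]\ge\tau^6$$

and $R$ is a polynomial map. It follows that $|\dot Y|\le C\tau^{-6}$ and $|\ddot Y|\le C\tau^{-18}$, uniformly in $(\theta,\ell)$. The first two derivatives of $\tau^{20}Y$ are therefore bounded by a constant $M\ge3$.

In $Q\dot Y-R$, substitute

$$\ell=\frac\lambda\delta,\qquad Y=\frac y{\delta\tau^{20}},\qquad\dot Y=\frac{\tau v+20y}{\delta\tau^{21}}.$$

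Multiplying by a high power of $\delta\tau$ gives a polynomial map $G(y,v,\tau,\lambda,\delta,\theta)$ that vanishes when $\delta\tau=0$.

Use the state $(x,w,y,v,\tau,\lambda,\delta,\theta)$, with $y,v\in\mathbb R^7$ and zero tail. Minimize $-\delta(1)$ subject to

$$\begin{gathered}
\frac d{dt}[x-x\circ g]\in[-M,M],\qquad\frac d{dt}[w-w\circ g]=|G|^2+(\tau^{20}x-y_7)^2,\\
\dot y=v,\qquad\dot v\in[-M,M]^7,\qquad\dot\tau=-1,\qquad\dot\lambda=\dot\delta=\dot\theta=0.
\end{gathered} \tag{5.4}$$

At $t=0$ we require

$$x=w=0,\quad y=\delta Y^0,\quad v\in[-M,M]^7,\quad\tau=1,\quad0\le-\lambda\le\delta\le1,\quad0\le\theta\le1.$$

Along a feasible arc, $w-w\circ g$ vanishes at $0$, and it vanishes at $1$ because $g(1)=1$. Its derivative is nonnegative and continuous, so it is identically zero. If $\delta>0$, it follows that $y/(\delta\tau^{20})$ solves (5.2) with $\ell=\lambda/\delta$, and that $x=\delta Y_7$ on $[0,1)$. Continuity of $x$ at $1$ then gives $\theta\in W$.

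Conversely, the arc $\bar x_\theta:=(0,0,0,0,1-t,0,0,\theta)$ is always feasible. Let $\theta\in W$, and choose $\ell$ so that $Y_7$ extends continuously to $t=1$. Extend $Y_7$ by zero to the tail. By (5.2),

$$\dot Y_7(0)=0,\qquad|\dot Y_7|\le2/\tau,\qquad|\ddot Y_7|\le6/\tau^2.$$

Condition (5.1) gives $\Delta\le\tau^2/4$. Hence, almost everywhere,

$$\Big|\frac d{dt}[Y_7-Y_7\circ g]\Big|\le|\dot Y_7-\dot Y_7\circ g|+|\dot\Delta|\,|\dot Y_7\circ g|\le\frac32+1<M.$$

For every $\delta\in[0,1]$, the choice $x=\delta Y_7$, $w=0$, $y=\delta\tau^{20}Y$, $v=\dot y$, $\lambda=\delta\ell$ is thus feasible, and it is affine in $\delta$. The problem therefore encodes $W$. $\triangle$

## 6 The criterion and its consequences

We now combine the preceding results. An *$(A,\Delta)$-problem* is a problem satisfying (H2) and (H3) whose delay is $\Delta$ and whose matrix is $A\oplus0_{m\times m}$ for some $m\ge0$. The zero block represents additional state variables with no neutral term.

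**Theorem 6.1** *Under (H1) and (H4), the following are equivalent.*

(a) *Conditions (C1) and (C2) hold.*

(b) *The arcs that vanish on $[a_0,a]$ and have $1$-Lipschitz $Dx$ form a relatively compact subset of $C[a,b]$.*

(c) *Every feasible $(A,\Delta)$-problem has an optimal solution.*

(d) *Every $(A,\Delta)$-problem has a lower semicontinuous value function.*

(e) *Every $(A,\Delta)$-problem has a Borel value function.*

(f) *Every $(A,\Delta)$-problem has a convergent discretization in the sense of Definition 3.2.*

**Proof.** Adding a zero block affects neither (C1) nor (C2). Hence (a) implies all the other assertions by Theorems 2.1 and 3.1.

If (a) fails, the functions $X_i/M$ of Lemma 4.2 contradict (b), and Theorem 4.3(i) contradicts (c). Theorem 4.3(ii) with a non-Borel $W$, together with Proposition 4.4, contradicts (d), (e), and (f). $\triangle$

**Corollary 6.2**

(i) *Let $\Delta(t)=C(b-t)^\beta$, with $C>0$ and $\beta\ge1$, satisfy (H1). Then each of (b)–(f) holds if and only if $\kappa(\beta-1)<1$.*

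(ii) *Each of (b)–(f) holds for all delays satisfying (H1), with no restriction on their zero sets, if and only if*

$$\sup_m|I+A+\dots+A^m|<\infty. \tag{6.1}$$

**Proof.** In (i), condition (C2) holds because $b\in Z$. Near $b$ we have $\nu\asymp(b-t)^{1-\beta}$ for $\beta>1$, and $\nu\asymp|\ln(b-t)|$ for $\beta=1$. Apply Theorem 6.1.

Condition (6.1) says that $A$ is power bounded and $I-A$ is invertible. Equivalently, $\kappa=0$ and the spectral radius is at most one. In that case $(A,\Delta)$ is regular for every delay, and Theorems 2.1 and 3.1 apply. Otherwise take $\Delta(t)=C(t-e)^2$ with $e\in(a,b)$ and small $C>0$. Then $\nu\asymp|t-e|^{-1}$ near $e$ and $b\notin Z$, so (C1) or (C2) fails. $\triangle$

Thus, on the whole class of variable delays named in [11], the exact replacement for the factor $1+|A|+\dots+|A|^m$ is the bound (6.1).

**Remark 6.3** The threshold is visible in the single system (5.4). For any delay vanishing at $1$, its feasible arcs do not change if we cap the right-hand side of the second relation at $1$ and project $v$ onto $[-2M,2M]^7$ in the third. Then (H2) holds, and $\kappa=1$. With $\Delta=(1-t)^\beta/4$, the value function is lower semicontinuous for $1\le\beta<2$ and is not Borel for $\beta=2$.

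**Remark 6.4** The examples also limit optimality conditions. Suppose a necessary condition for $\bar x_\theta$ asserts the existence of multipliers in a Polish space that satisfy a Borel relation with $\theta$. The parameters passing this test form an analytic set. If $W$ is analytic and not Borel, then $[0,1]\setminus W$ is not analytic, by Souslin's theorem [7, Theorem 14.11]. The test must therefore accept some $\bar x_\theta$ from which the cost decreases linearly along a feasible segment.

We do not determine when the Euler–Lagrange conditions of [11] remain necessary for delays with zeros. Nor do we claim a criterion for an individual delay outside (H4). Bounded variation of $\dot\Delta$ was used only in (4.1).
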